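\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of First-order Policy Optimization\\ for Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
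We study how many policy evaluations are needed to solve a robust Markov decision process (MDP) with action space $\cA$ and effective horizon $H=1/(1-\gamma)$. For $\mathbf s$-rectangular ambiguity sets, we develop a variant of robust policy mirror descent that finds an $\epsilon$-optimal policy with $\cO(H^5\epsilon^{-2}\log|\cA|\,\log(32H^2/\epsilon))$ evaluations. This bound involves neither the number of states nor a distribution mismatch coefficient. It is optimal among such bounds up to the last logarithm: for large action spaces, every randomized algorithm needs $\Omega(H^5\epsilon^{-2}\log|\cA|)$ evaluations, even if each one reveals the entire worst-case kernel. One factor of $H$ comes from interference between states and disappears under a value-based oracle, so policy-based and value-based methods are provably separated. A cutting-plane variant needs only $\cO(|\cA|H^2\log^3(32H^2/\epsilon))$ evaluations. Finally, for $(\mathbf s,\mathbf a)$-rectangular sets with many actions and unbiased evaluation noise of level $\sigma\ge H$, the optimal complexity is $\Theta(\sigma^2H^3\epsilon^{-2}\log|\cA|)$, a factor of $H$ more than suffices for standard MDPs.
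\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) is given by finite state and action spaces $\cS$ and $\cA$ with $|\cA|\ge2$, a cost $c:\cS\times\cA\to[0,1]$, a discount factor $\gamma\in(0,1)$, and an ambiguity set $\cP$ of transition kernels. We write $H=1/(1-\gamma)$. Policies are stationary and randomized, and $\pi(s)\in\Delta_\cA$ is the action distribution at $s$. With $V_P^\pi$ denoting the expected discounted cost under the kernel $P$, the problem is
\begin{equation}
V^*(s)=\min_\pi V_r^\pi(s),\qquad\text{where}\quad V_r^\pi(s)=\max_{P\in\cP}V_P^\pi(s).
\end{equation}
A policy is $\epsilon$-optimal if $V_r^\pi\le V^*+\epsilon$. Inequalities between vectors are entrywise.

\begin{definition}[Rectangularity]
The set $\cP$ is $\mathbf s$-rectangular if $\cP=\prod_s\cP_s$ for compact convex sets $\cP_s\subseteq(\Delta_\cS)^\cA$. It is $(\mathbf s,\mathbf a)$-rectangular if moreover $\cP_s=\prod_a\cP_{s,a}$ for each $s$.
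\end{definition}

In both cases each policy $\pi$ has a kernel $P_\pi$ that is worst from all initial states, and some policy $\pi^*$ is optimal from all initial states \cite{iyengar,nilim,wkr}. A first-order policy-based method alternates between finding such a kernel and updating the policy. The first step is the expensive one, since it amounts to training an adversary, and it is the step that we count.

\begin{definition}[Evaluation Oracle]
Queried at a policy $\pi$, the oracle picks a worst-case kernel $P_\pi$ and returns
\[
Q^\pi(s,a)=c(s,a)+\gamma\ip{P_\pi(\cdot|s,a)}{V_r^\pi},\qquad (s,a)\in\cS\times\cA .
\]
An algorithm knows $(\cS,\cA,c,\gamma)$ and learns about $\cP$ only through the oracle.
\end{definition}

For $(\mathbf s,\mathbf a)$-rectangular sets, Li, Lan and Zhao \cite{llz} proved that robust policy mirror descent (RPMD) converges linearly with this oracle, and they analyzed a stochastic variant. They asked whether the method extends to larger classes of ambiguity sets, and whether the dependence of their stochastic bounds on $H$ is optimal. The next example shows what goes wrong beyond $(\mathbf s,\mathbf a)$-rectangularity.

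\begin{example}[Interference between states]\label{ex}
Let $\gamma>0.6$ and $\cA=\{L,R\}$. There are two absorbing states, $\top$ with cost $1$ and $\bot$ with cost $0$, and two further states $d$ and $s$ with cost $0$. At $d$, nature decides which action leads to $\top$, and the other leads to $\bot$. At $s$, nature has two options. It may send both actions to $d$. Or it may send $L$ and $R$ to $\top$ with probabilities $0.6$ and $0.3$, and otherwise to $\bot$.

Let $\pi$ play $L$ at $s$. If $\pi(d)$ is uniform, then $V_r^\pi(d)=\gamma H/2$. Nature takes its second option, and the oracle shows that $R$ is better at $s$. If $\pi(d)$ is deterministic, then $V_r^\pi(d)=\gamma H$. Nature takes its first option, and $Q^\pi(s,L)=Q^\pi(s,R)$. Thus a long step at $d$ raises the value of $d$ and also erases the information at $s$.
\end{example}

Each state faces a nonsmooth convex problem, so some of its trial steps will raise its value. When there are many states, some state may be taking a bad step at every iteration. We determine what this interference costs.

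\medskip
\noindent{\bf Related Literature.}
For standard MDPs, policy mirror descent has guarantees that do not depend on $|\cS|$ \cite{evendar,lan}. For $\mathbf s$-rectangular robust MDPs, an $\cO(\epsilon^{-4})$ bound for projected policy gradient, polynomial in $|\cS|$, $|\cA|$, $H$ and a distribution mismatch coefficient, is stated in \cite{whp}. Faster rates involving mismatch coefficients are stated in \cite{wxhp}. Kitamura et al.\ \cite{kitamura} refuted the general subgradient dominance property behind \cite{whp}, and list the $\mathbf s$-rectangular case as open. Policy gradient bounds for the closely related zero-sum Markov games also depend on $|\cS|$ and on mismatch coefficients \cite{dfg}. Another family of methods solves a saddle-point problem at each state while holding the value function fixed \cite{gck,zhao,lhkl}. This requires direct access to $\cP_s$, which the evaluation oracle does not provide. We know of no earlier bound for this oracle and general $\mathbf s$-rectangular sets that is independent of $|\cS|$, nor of a lower bound that identifies the dependence on $H$.

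We use several known tools. Combining policies state by state is the policy switching of \cite{chang}, and maintaining a policy together with a monotone value certificate follows \cite{sidford}. Our local update is the Prod rule of \cite{prod}. Lemma~\ref{lem:var} is a potential-function form of the total variance argument of \cite{azar}. The lower bound uses a resisting oracle \cite{ny} and a direct product argument in the manner of \cite{nrs}. Its single-state part is analogous to the width-dependent bound of \cite{ky}. The screening procedure of Section~\ref{sec:alg} and the decoy construction of Section~\ref{sec:lower} are, to our knowledge, new.

\medskip
We make three contributions. First, we develop a screened RPMD method for arbitrary $\mathbf s$-rectangular sets. With
\[
\Lambda=\log(32H^2/\epsilon),
\]
it needs $\cO(H^5\epsilon^{-2}\Lambda\log|\cA|)$ oracle calls (Theorem~\ref{thm:upper}), and a cutting-plane variant needs $\cO(|\cA|H^2\Lambda^3)$ calls (Theorem~\ref{thm:cut}). Both tolerate inexact evaluation, and each state uses only its own row of $Q^\pi$.

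Second, we prove that $\Omega(H^5\epsilon^{-2}\log|\cA|)$ calls are necessary in the worst case over state spaces, for $H$ above an absolute constant and $|\cA|$ above a fixed polynomial in $H$ and $1/\epsilon$ (Theorem~\ref{thm:lower}). The exponent $5$ has three sources. Solving a single state costs $H^3/\epsilon^2$. The states may have to be solved in $H$ successive groups. Within a group, interference may force $H$ calls for each useful gradient. The last factor is absent under a value-based oracle (Proposition~\ref{prop:value}).

Finally, we return to $(\mathbf s,\mathbf a)$-rectangular sets with noisy evaluation. We show that robustness costs one factor of $H$ even when the noise is unbiased (Proposition~\ref{prop:noise} and Theorem~\ref{thm:noise}).

Section~\ref{sec:struct} proves two structural lemmas. Section~\ref{sec:alg} presents the method, and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:noise} treats stochastic oracles, and Section~\ref{sec:end} lists open questions.

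\section{Structural Properties of \texorpdfstring{$\mathbf s$}{s}-Rectangular Robust MDP}\label{sec:struct}

For a policy $\pi$, define the robust Bellman operator
\[
(\cT^\pi V)(s)=\max_{P\in\cP_s}\sum_a\pi(a|s)\big[c(s,a)+\gamma\ip{P(\cdot|s,a)}{V}\big].
\]
Its $s$-th entry depends on $\pi$ only through $\pi(s)$. The operator is monotone, satisfies $\cT^\pi(V+R)=\cT^\pi V+\gamma R$ for scalars $R$, and has $V_r^\pi$ as its unique fixed point \cite{wkr}. Iterating it shows that, for any scalar $e\ge0$,
\begin{equation}\label{eq:super}
\cT^\pi U\le U+e\quad\Longrightarrow\quad V_r^\pi\le U+He .
\end{equation}

\subsection{Reverting High-value States}

The first lemma controls interference. To bring all values below a threshold, it suffices to revert the states that currently exceed it.

\begin{lemma}\label{lem:revert}
Suppose $\cT^{\bar\pi}W\le W+e$, $R\ge2He$, and $V_r^\pi\le\widehat V\le V_r^\pi+e$. Let $\pi'(s)=\bar\pi(s)$ if $\widehat V(s)>W(s)+R$, and $\pi'(s)=\pi(s)$ otherwise. Then $V_r^{\pi'}\le W+R$.
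\end{lemma}

\begin{proof}
Let $U=\min\{V_r^\pi,W+R\}$. If $\widehat V(s)\le W(s)+R$, then
\[
(\cT^{\pi'}U)(s)\le(\cT^\pi V_r^\pi)(s)=V_r^\pi(s)=U(s).
\]
Otherwise $V_r^\pi(s)>W(s)+R-e$. Since $(1-\gamma)R\ge2e$, we then have
\[
(\cT^{\pi'}U)(s)\le W(s)+e+\gamma R\le W(s)+R-e\le U(s).
\]
Hence $\cT^{\pi'}U\le U$, and \eqref{eq:super} gives the claim.
\end{proof}

\subsection{A Variance-adapted Weight}

We will measure the error at each state relative to the weight
\[
\psi(s)=2-y(s)^2\in[1,2],\qquad y(s)=1-V^*(s)/H .
\]
Because $\psi$ is concave in $V^*$, a transition of large variance contracts the weighted error more strongly. This gain pays for the second-order term of the policy update.

\begin{lemma}\label{lem:var}
Fix $s\in\cS$, $P\in\cP_s$ and $B\in(0,H]$, and let $\eta=B/(144H^2)$. Draw $a\sim\pi^*(s)$ and $s'\sim P(\cdot|s,a)$, and define
\[
Y=c(s,a)+\gamma(V^*+B\psi)(s')-(V^*+B\psi)(s)+\tfrac{3B}{4H}.
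\]
Then $\EE Y\le-\frac B{4H}$, $\eta|Y|\le\frac12$, and $\EE\log(1-\eta Y)\ge\frac{B^2}{1152H^3}$.
\end{lemma}

\begin{proof}
Let $X=c(s,a)+\gamma V^*(s')-V^*(s)$. Then $|X|\le H$, and $\EE X\le0$ because $V^*=\cT^{\pi^*}V^*$. Put
\[
Z=\gamma y(s')+(1-\gamma)(1-c(s,a))=y(s)-X/H\in[0,1].
\]
We have $Z^2\ge\gamma^2y(s')^2$, and convexity gives $Z^2\le\gamma y(s')^2+1-\gamma$. Thus $|Z^2-\gamma y(s')^2|\le1/H$. Moreover,
\[
y(s)^2-Z^2=\frac{2y(s)X}{H}-\frac{X^2}{H^2},\qquad |y(s)^2-Z^2|\le\frac{2|X|}H .
\]
Now write
\[
Y=X+B\Big[-\tfrac5{4H}+\big(y(s)^2-Z^2\big)+\big(Z^2-\gamma y(s')^2\big)\Big].
\]
Using $B\le H$, we obtain
\[
\EE Y\le-\frac B{4H}-\frac{B\,\EE X^2}{H^2},\qquad |Y|\le3|X|+3 .
\]
It follows that $\eta|Y|\le\frac12$ and that
\[
\eta\,\EE Y^2\le18\eta(\EE X^2+1)\le\frac{B\,\EE X^2}{H^2}+\frac B{8H}.
\]
Since $\log(1-u)\ge-u-u^2$ for $u\le\frac12$, we conclude that $\EE\log(1-\eta Y)\ge\eta B/(8H)$.
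\end{proof}

\section{Screened Robust Policy Mirror Descent}\label{sec:alg}

We allow inexact evaluation. An answer $\widehat Q\in[0,2H]^{\cS\times\cA}$ to the query $\pi$ is \emph{$e$-accurate} if, for some $P\in\cP$ and all $(s,a)$,
\begin{equation}\label{eq:acc}
\widehat Q(s,a)\le c(s,a)+\gamma\ip{P(\cdot|s,a)}{V_r^\pi}+e,
\qquad
\widehat V(s):=\ip{\widehat Q(s,\cdot)}{\pi(s)}\ge V_r^\pi(s).
\end{equation}
This implies $V_r^\pi\le\widehat V\le V_r^\pi+e$. Exact answers are $0$-accurate. More generally, suppose $V_P^\pi\ge V_r^\pi-e/3$ with $e\le H$, and the action values of $\pi$ under $P$ are estimated within $e/3$. Adding $2e/3$ to the estimate then gives an $e$-accurate answer.

Throughout this section $0<\epsilon\le H$, and all answers are $e$-accurate with $e=\epsilon/(64H^2)$. Set
\[
\delta=\frac\epsilon{32H},\qquad R_j=\max\{\gamma^jH,\delta\},\qquad J=\lceil H\Lambda\rceil .
\]
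Then $R_0=H$, $R_J=\delta=2He$, and $R_{j+1}\ge\gamma R_j$.

The method keeps an incumbent policy $\bar\pi$, a vector $W$ that certifies its value, and a trial policy $p$. It obtains a gradient at $p$ from Algorithm~\ref{alg:screen}, which lowers a threshold slowly. A state records its gradient when its value first exceeds the threshold, since no other state can then be much further above its certificate. The state then reverts to $\bar\pi$ and stops disturbing the others.

\begin{algorithm}[ht]
\caption{The screening procedure $\textsc{Screen}(p)$}\label{alg:screen}
\begin{algorithmic}
\STATE Mark every state as active.
\FOR{$j=0,\ldots,J$}
\STATE Let $\pi^j(s)=p(s)$ at active states and $\pi^j(s)=\bar\pi(s)$ elsewhere.
\STATE Query $\pi^j$ to obtain $\widehat Q^j$ and $\widehat V^j$.
\STATE For each active $s$: if $j=J$ or $\widehat V^j(s)>W(s)+R_{j+1}$, set $\ell(s,\cdot)=\widehat Q^j(s,\cdot)-\widehat V^j(s)$ and deactivate $s$.
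\ENDFOR
\STATE For each $s$ with $\widehat V^J(s)<W(s)$, set $W(s)\leftarrow\widehat V^J(s)$ and $\bar\pi(s)\leftarrow\pi^J(s)$.
\RETURN $\ell$.
\end{algorithmic}
\end{algorithm}

The next lemma says that screening simulates a subgradient at the fixed vector $W$.

\begin{lemma}\label{lem:screen}
Suppose $W\ge0$ and $\cT^{\bar\pi}W\le W+e$. Then the updated pair $(\bar\pi^+,W^+)$ satisfies the same two conditions, and $W^+\le W$. For each $s$ we have $\ip{\ell(s,\cdot)}{p(s)}=0$ and $|\ell(s,\cdot)|\le2H$, and there is $P\in\cP_s$ with
\begin{equation}\label{eq:cut}
\ell(s,a)\le c(s,a)+\gamma\ip{P(\cdot|s,a)}{W}-W^+(s)+2\delta,\qquad\forall a\in\cA .
\end{equation}
\end{lemma}

\begin{proof}
We have $W^+=\min\{W,\widehat V^J\}\ge0$. At a state that is not updated, $(\cT^{\bar\pi^+}W^+)(s)\le W^+(s)+e$ follows from $W^+\le W$. At an updated state, $W^+\le V_r^{\pi^J}+e$ gives
\[
(\cT^{\bar\pi^+}W^+)(s)\le V_r^{\pi^J}(s)+\gamma e\le W^+(s)+e .
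\]

Next, $V_r^{\pi^j}\le W+R_j$ for every $j$. For $j=0$ this holds because $R_0=H$. For $j\ge1$, the policy $\pi^j$ arises from $\pi^{j-1}$ as in Lemma~\ref{lem:revert} with $R=R_j$, since inactive states already follow $\bar\pi$.

Let $s$ be deactivated in round $j$. Then $\pi^j(s)=p(s)$, which gives $\ip{\ell(s,\cdot)}{p(s)}=0$. The range of $\widehat Q^j$ gives $|\ell(s,\cdot)|\le2H$. By \eqref{eq:acc},
\[
\ell(s,a)\le c(s,a)+\gamma\ip{P(\cdot|s,a)}{W}+\gamma R_j+e-\widehat V^j(s).
\]
If $j<J$, then $\widehat V^j(s)>W(s)+R_{j+1}\ge W^+(s)+\gamma R_j$. If $j=J$, then $\widehat V^j(s)\ge W^+(s)$ and $R_j=\delta$. As $e\le\delta$, both cases give \eqref{eq:cut}.
\end{proof}

The method runs in epochs $k=0,\ldots,K-1$, with parameters
\[
B_k=H\Big(1-\frac1{4H}\Big)^k,\qquad
\eta_k=\frac{B_k}{144H^2},\qquad
n_k=\Big\lfloor\frac{1152H^3\log|\cA|}{B_k^2}\Big\rfloor+1,
\]
where $K$ is the first index with $B_K\le\epsilon/4$.

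\begin{algorithm}[ht]
\caption{The screened RPMD method}\label{alg:main}
\begin{algorithmic}
\STATE Let $W\equiv H$ and let $\bar\pi$ be the uniform policy.
\FOR{$k=0,\ldots,K-1$}
\STATE Let $p$ be the uniform policy.
\STATE Repeat $n_k$ times: compute $\ell=\textsc{Screen}(p)$, and set $p(a|s)\leftarrow p(a|s)\big(1-\eta_k\ell(s,a)\big)$ for all $(s,a)$.
\ENDFOR
\RETURN $\bar\pi$.
\end{algorithmic}
\end{algorithm}

The initial pair satisfies the hypotheses of Lemma~\ref{lem:screen}, so they hold throughout. The update keeps $p(s)$ a positive probability vector. It is the proximal step
\[
\min_{x\in\Delta_\cA}\ \eta_k\ip{\ell(s,\cdot)}{x}+\tfrac12\sum_a\frac{(x(a)-p(a|s))^2}{p(a|s)},
\]
that is, the RPMD step with the KL divergence replaced by its quadratic approximation.

The following property of an epoch holds however the trial policies are chosen.

\begin{lemma}\label{lem:epoch}
Suppose $W\le V^*+B_k\psi$ at the start of epoch $k$, and $W(s)>V^*(s)+B_{k+1}\psi(s)$ at its end for some state $s$. Then each $\ell$ computed in the epoch satisfies $\ell(s,a)\le\EE[Y|a]$ on the support of $\pi^*(s)$. Here $Y$ is as in Lemma~\ref{lem:var}, with $B=B_k$ and some $P\in\cP_s$ depending on $\ell$.
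\end{lemma}

\begin{proof}
The vector $W$ never increases, and $\psi\le2$. In \eqref{eq:cut} we therefore have
\[
W\le V^*+B_k\psi,\qquad W^+(s)\ge V^*(s)+B_k\psi(s)-\frac{B_k}{2H}.
\]
Also $2\delta\le B_k/(4H)$, because $B_k>\epsilon/4$. Substituting these three bounds proves the claim.
\end{proof}

\subsection{Convergence with Multiplicative Updates}

\begin{theorem}\label{thm:upper}
For every $\mathbf s$-rectangular robust MDP, Algorithm~\ref{alg:main} returns an $\epsilon$-optimal policy after $\cO\big(H^5\epsilon^{-2}\Lambda\log|\cA|\big)$ oracle calls.
\end{theorem}

\begin{proof}
We show that $W\le V^*+B_k\psi$ after $k$ epochs. This is clear for $k=0$. Suppose it holds for $k$ and fails for $k+1$ at a state $s$. The potential
\[
\Phi=\sum_a\pi^*(a|s)\log p(a|s)
\]
equals $-\log|\cA|$ at the start of the epoch and is never positive. By Lemma~\ref{lem:epoch}, Jensen's inequality and Lemma~\ref{lem:var}, each update increases it by
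\[
\sum_a\pi^*(a|s)\log\big(1-\eta_k\ell(s,a)\big)\ge\EE\log(1-\eta_kY)\ge\frac{B_k^2}{1152H^3}.
\]
After $n_k$ updates $\Phi$ would be positive, a contradiction.

By \eqref{eq:super}, the output satisfies $V_r^{\bar\pi}\le V^*+2B_K+He\le V^*+\epsilon$. Since $B_{K-1}>\epsilon/4$, summing a geometric series gives $\sum_{k<K}B_k^{-2}\le64H/\epsilon^2$. Hence $\sum_kn_k=\cO(H^4\epsilon^{-2}\log|\cA|)$. Each screening makes $J+1=\cO(H\Lambda)$ calls.
\end{proof}

The proofs are unchanged if nature chooses the costs at $s$ together with the transitions. Theorem~\ref{thm:upper} therefore also bounds the number of best responses needed to compute an $\epsilon$-minimax policy in a discounted zero-sum Markov game, whatever the numbers of states and of opposing actions.

For comparison, call an oracle \emph{value-based} if, given any policy $p$ and any vector $W$, it returns $\widetilde Q(s,a)=c(s,a)+\gamma\ip{P(\cdot|s,a)}W$ for a kernel $P$ attaining $\cT^pW$.

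\begin{proposition}\label{prop:value}
With a value-based oracle, $\cO(H^4\epsilon^{-2}\log|\cA|)$ calls suffice.
\end{proposition}

\begin{proof}
Replace $\textsc{Screen}(p)$ by one call at $(p,W)$. Let $\ell(s,\cdot)=\widetilde Q(s,\cdot)-(\cT^pW)(s)$ and $W^+=\min\{W,\cT^pW\}$, and set $\bar\pi(s)\leftarrow p(s)$ wherever $W$ decreases. Monotonicity gives $\cT^{\bar\pi^+}W^+\le W^+$, and the other conclusions of Lemma~\ref{lem:screen} are immediate. The proof of Theorem~\ref{thm:upper} now applies without the factor $J+1$.
\end{proof}

\subsection{Convergence with Cutting Planes}

When there are few actions, the dependence on $1/\epsilon$ can be made polylogarithmic. At the start of each epoch, let $\mathcal K_s=\Delta_\cA$ for every $s$. Take $p(s)$ to be the centroid of $\mathcal K_s$, and after each screening replace $\mathcal K_s$ by $\{x\in\mathcal K_s:\ip{\ell(s,\cdot)}x\le0\}$. Use $n_k=\lceil3|\cA|\log(1/\mu)\rceil$ with $\mu=\epsilon/(64H^2)$.

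\begin{theorem}\label{thm:cut}
This variant returns an $\epsilon$-optimal policy after $\cO(|\cA|H^2\Lambda^3)$ oracle calls.
\end{theorem}

\begin{proof}
Suppose the induction in the proof of Theorem~\ref{thm:upper} fails in epoch $k$ at a state $s$. By Lemmas~\ref{lem:epoch} and~\ref{lem:var}, every $\ell$ in the epoch satisfies $\ip{\ell(s,\cdot)}{\pi^*(s)}\le-\epsilon/(16H)$. Since $|\ell|\le2H$ and $\mu\le\frac12$, the set $(1-\mu)\pi^*(s)+\mu\Delta_\cA$ stays inside $\mathcal K_s$. Its volume relative to $\Delta_\cA$ is $\mu^{|\cA|-1}$.

Each cut is by a hyperplane through the centroid. By Gr\"unbaum's theorem \cite{grunbaum}, each side of such a hyperplane contains at most $2/3$ of the volume of a convex body. As $(2/3)^{n_k}<\mu^{|\cA|-1}$, this is a contradiction. The count follows from $K=\cO(H\Lambda)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

In this section the oracle returns the whole kernel $P_\pi$. From it an algorithm can compute $Q^\pi$, the visitation measures and the policy subgradient. We assume
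\begin{equation}\label{eq:range}
H\ge252,\qquad 0<\epsilon\le H/150,\qquad |\cA|\ge(H^7/\epsilon^2)^4,
\end{equation}
and make no attempt to optimize constants. Define
\begin{gather*}
h=1/H,\qquad\beta=6\epsilon/H,\qquad\zeta=16\beta,\qquad D=H/2,\\
m=\Big\lfloor\frac H{252}\Big\rfloor,\qquad
N=\Big\lfloor\frac{D\log|\cA|}{8\zeta^2}\Big\rfloor,\qquad
T=m^2N,\qquad
\tau=\frac1{\lceil36HT/\beta\rceil}.
\end{gather*}
Then $\beta\le1/25$, $m,N\ge1$, and $T=\Theta(H^5\epsilon^{-2}\log|\cA|)$. Using $\log|\cA|\le4|\cA|^{1/4}$, we also have
\begin{equation}\label{eq:dim}
(2T+2)D^2\le TH^2\le\frac{H^7\log|\cA|}{4\epsilon^2}\le|\cA|^{1/2}.
\end{equation}

The idea is as follows. A large population of states is shown a descent direction. When the algorithm follows it, one state, the decoy, turns out to be penalized for doing so. The others are linked to the decoy as in Example~\ref{ex}, so their values stay high although no new direction has been revealed to them. The next decoy needs a slightly weaker penalty, or it would already have been noticed. This can be repeated $m$ times per direction. Each population has room for $N$ directions, and there are $m$ populations, each hidden behind the previous one.

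\subsection{Moves and Directions}

Every instance has absorbing states $\top$ and $\bot$. The cost is $1$ at $\top$ and $0$ elsewhere. We work with normalized values $v=V_r^\pi/H\in[0,1]$.

A \emph{move} at a state $s$ is a triple $(b,q,s')$ with $b,q\in\mathbb R_+^\cA$ and $b+q\le H-1$. Under action $a$ it leads to $\top$ with probability $b(a)/(H-1)$, to $\bot$ with probability $q(a)/(H-1)$, and otherwise to $s'$. It is a \emph{loop} if $s'=s$. Since $\gamma/(H-1)=h$, its one-step value at $x=\pi(s)$ is
\begin{equation}\label{eq:move}
h\ip bx+\big(\gamma-h\ip{b+q}x\big)v(s')=(1-r)\,v(s')+r\,\varphi(o),
\end{equation}
where
\[
r=h\big(1+\ip{b+q}x\big)\in[h,1],\qquad o=\frac{\ip bx}{1+\ip qx},\qquad\varphi(o)=\frac o{1+o}.
\]
We call $o$ the \emph{odds} of the move. The function $\varphi$ is increasing and $1$-Lipschitz, with $\varphi(1)=\frac12$ and $\varphi'\ge\frac19$ on $[0,2]$. A \emph{damped} move first goes to $\bot$ with probability $2\tau$, which multiplies its one-step value by $1-2\tau$.

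Each nonabsorbing state has an ordered list of moves, and $\cP_s$ is their convex hull. At each state the oracle returns the first move of maximal one-step value. To keep the number of possible instances finite, we round $b$ down and $q$ up to multiples of $\tau$ whenever a move is placed in a list. By \eqref{eq:move}, this lowers its one-step value by an amount in $[0,h\tau]$. Odds always refer to the move before rounding.

\begin{lemma}\label{lem:moves}
Fix a policy $\pi$ with normalized value $v$.
\begin{enumerate}
\item[(a)] If the list of $s$ contains an undamped loop with odds $o$, then $v(s)\ge\varphi(o)-\tau$.
\item[(b)] Appending to the list of $s$ a move of one-step value at most $v(s)$ changes neither $v$ nor the answer to $\pi$. For a loop, it suffices that $\varphi(o)\le v(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $v(s)\ge(1-r)v(s)+r\varphi(o)-h\tau$ and $r\ge h$. For (b), $v$ remains the fixed point, and the first maximizing move is unchanged.
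\end{proof}

The moves will be built from vectors called \emph{directions}, which are issued to each state one at a time. Each state also carries a \emph{witness} $x\in\Delta_\cA$, initially uniform. The witnesses will form a good policy that the algorithm fails to find.

\begin{lemma}\label{lem:dir}
Up to $N+1$ directions $g\in[-1,D-1]^\cA$ can be issued to a state so that the following holds. Each direction is orthogonal to any prescribed set of at most $T$ vectors, given when it is issued. After each issue the witness can be updated to satisfy $\ip gx=\zeta$ for all directions $g$ issued so far.
\end{lemma}

\begin{proof}
We also maintain $\|x\|_2^2\le(1+4\zeta^2/D)^i/|\cA|$ after $i$ issues. For $i\le N$ this is at most $|\cA|^{-1/2}$, so \eqref{eq:dim} gives $\sqrt{2T+2}\,\|x\|_2\le1/D$.

Let $\circ$ denote the entrywise product. Consider the polytope of all $g\in[-1,D-1]^\cA$ that are orthogonal to the prescribed vectors, to $x$, to $x\circ x$, and to $x\circ g'$ for every earlier direction $g'$. It contains $0$ and is defined by at most $2T+2$ equations. Let $g$ be one of its vertices. At most $2T+2$ coordinates of $g$ lie strictly between $-1$ and $D-1$. By Cauchy--Schwarz, they have total $x$-mass at most $1/D$. Coordinatewise,
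\begin{equation}\label{eq:square}
g^2=(D-2)g+(D-1)-(g+1)(D-1-g).
\end{equation}
The last product lies in $[0,D^2/4]$ and vanishes at the endpoints. Hence $\ip{g\circ g}x\ge D-1-D/4\ge D/2$.

Let $\kappa=\zeta/\ip{g\circ g}x\le2\zeta/D<1$ and $x^+=x\circ(\one+\kappa g)$. The orthogonality conditions show that $x^+\in\Delta_\cA$, that $\ip g{x^+}=\zeta$, and that $\ip{g'}{x^+}=\ip{g'}x$ for earlier $g'$. Finally, \eqref{eq:square} and $g\perp x\circ x$ give
\[
\|x^+\|_2^2\le(1+\kappa^2D)\|x\|_2^2\le(1+4\zeta^2/D)\|x\|_2^2 .\qedhere
\]
\end{proof}

\subsection{The Resisting Oracle}

The nonabsorbing states form populations $\cS_0,\ldots,\cS_{m-1}$, each of size $(2/\tau)^{mN}$, together with $\cS_m=\{s_\circ\}$. Initially each $s\in\cS_0$ has the single loop $(\one,\mathbf0,s)$. For $k\ge1$, each $s\in\cS_k$ has the moves $(\one,\mathbf0,s')$ for all $s'\in\cS_{k-1}$.

Fix a deterministic algorithm that queries $\pi_1,\ldots,\pi_{T-1}$ and outputs $\pi_T$. We treat the output as one more query. The $T$ rounds are divided into stages $k=0,\ldots,m-1$, and each stage into $N$ blocks of $m$ rounds. If round $t$ lies in stage $k$, let
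\[
\theta_t=1+3\beta-\frac{\beta k}m-\frac{\beta t}T,\qquad\bar\theta_t=\theta_t+\frac\beta T .
\]
Both lie in $[1+\beta,1+3\beta]$. Let $\alpha_l=\frac14(1-l/m)$ for $0\le l\le m$.

At the start of stage $k$, the \emph{live} states are those of $\cS_k$. In round $t$, the $l$-th round of its block, we receive $\pi_t$ and take three steps.
\begin{enumerate}
\item If $l=1$, issue to each live $s$ a new direction $g_s$ orthogonal to $\pi_i(s)$ for all $i<t$. Append to its list
\[
\text{the \emph{descent loop} }(2\bar\theta_t\one,\ \one+g_s,\ s)
\quad\text{and the \emph{guard loop} }\big(\tfrac12\bar\theta_t(\one+g_s),\ \mathbf0,\ s\big).
\]
Throughout the block, write $z_i(s)=\ip{g_s}{\pi_i(s)}\in[-1,D-1]$.

\item If some live state has $z_t(s)\le2$, let the \emph{decoy} $d$ maximize $z_t$ among those states. It ceases to be live. Issue to $d$ one more direction $g'$, orthogonal to $\pi_i(d)$ for all $i\le t$, and append to its list
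\[
\text{the \emph{penalty loop} }\big(2\bar\theta_t(\one+\alpha_{l-1}g_d),\ \one+g',\ d\big).
\]
Append to the list of each remaining live $s$ the damped move $(2\bar\theta_t\one,\one+g_s,d)$, called a \emph{link}.

\item Answer $\pi_t$ in the current instance, and let $v_t$ be its normalized value. Split $[0,1]$ into $1/\tau$ intervals of length $\tau$. Choose an interval that contains $v_t(s)$ for the largest number of live states, and keep only those states live.
\end{enumerate}
No state receives more than $N+1$ directions. All the moves are valid, since $b,q\ge0$ and $b+q\le2.24+1.56D\le H-2$. If $\bar\theta$ is the value of $\bar\theta_t$ at its creation, a move of the current block has the following odds under $\pi_i$:
\begin{equation}\label{eq:odds}
\text{descent loop or link: }\frac{2\bar\theta}{2+z_i(s)},\qquad
\text{guard: }\frac{\bar\theta(1+z_i(s))}2,\qquad
\text{penalty: }\bar\theta\big(1+\alpha_{l-1}z_i(d)\big).
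\end{equation}
The last formula holds for $i$ up to and including the round of creation. We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:inv}
No appended move changes an earlier answer or an earlier value $v_i$. After round $t$, the $l$-th round of a block in stage $k$, some state is live. For all live $s,s'$ and all $i\le t$,
\begin{equation}\label{eq:inv}
v_i(s)\ge\varphi\big(\theta_t(1+\alpha_lz_i(s)^+)\big),\qquad|v_i(s)-v_i(s')|\le\tau .
\end{equation}
Moreover, for $k<k'\le m$ and $s\in\cS_{k'}$,
\begin{equation}\label{eq:future}
v_t(s)\ge\varphi\big(1+3\beta-\beta k'/m-\beta t/T\big).
\end{equation}
\end{lemma}

\begin{proof}
A round that starts with $n\ge2$ live states keeps at least $\tau(n-1)\ge\tau n/2$ of them. By the choice of population size, some state is therefore always live. We prove the remaining claims by induction on $t$.

\emph{Earlier answers are preserved.} We first show that, after step 1, all live $s,s'$ and all $i<t$ satisfy
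\begin{equation}\label{eq:pre}
v_i(s)\ge\varphi\big(\bar\theta_t(1+\alpha_{l-1}z_i(s)^+)\big),\qquad|v_i(s)-v_i(s')|\le\tau .
\end{equation}
If $l>1$, this is \eqref{eq:inv} for round $t-1$. If $l=1$, then $z_i(s)=0$, and the first inequality reads $v_i(s)\ge\varphi(\bar\theta_t)$. Inside a stage, both inequalities again follow from \eqref{eq:inv}. At the start of a stage $k\ge1$, the first follows from \eqref{eq:future}. The second holds because the states of $\cS_k$ have so far had the same action-independent moves, and hence equal values.

By \eqref{eq:odds}, \eqref{eq:pre} and Lemma~\ref{lem:moves}(b), none of the three loops changes an earlier answer. Now consider a link at a round $i<t$, with odds $o$. We have $v_i(d)\le v_i(s)+\tau$ by \eqref{eq:pre}. The descent loop of the current block has odds at least $o$, so $\varphi(o)\le v_i(s)+\tau$ by Lemma~\ref{lem:moves}(a). The one-step value of the link is thus at most $(1-2\tau)(v_i(s)+\tau)$. This is at most $v_i(s)$, because $v_i(s)\ge\frac12$. Hence links preserve earlier answers as well.

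\emph{Proof of \eqref{eq:inv}.} For $i<t$ it follows from \eqref{eq:pre}. For $i=t$, the second inequality follows from step 3. For the first, fix a live $s$ and write $z=z_t(s)$ and $w=1+\alpha_lz^+\in[1,H]$. Since
\[
\varphi(\bar\theta_tw)-\varphi(\theta_tw)=\frac{(\beta/T)\,w}{(1+\bar\theta_tw)(1+\theta_tw)}\ge\frac\beta{9HT}\ge4\tau,
\]
it suffices to show that $v_t(s)\ge\varphi(\bar\theta_tw)-4\tau$.

If $z\le0$, the descent loop has odds at least $\bar\theta_t=\bar\theta_tw$. If $z>2$, the guard loop has odds at least $\bar\theta_t(1+z/4)\ge\bar\theta_tw$. Lemma~\ref{lem:moves}(a) settles both cases.

If $0<z\le2$, a decoy was chosen in this round, and $z_t(d)\ge z$. Its penalty loop gives $v_t(d)\ge u-\tau$, where $u=\varphi(\bar\theta_t(1+\alpha_{l-1}z))$. The link from $s$ to $d$ has
\[
r=h(2+z+2\bar\theta_t)\le7h,\qquad o\ge\bar\theta_t(1-z/2),\qquad u-\varphi(o)\le\tfrac34\bar\theta_tz\le z .
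\]
Allowing for rounding and damping, \eqref{eq:move} yields
\[
v_t(s)\ge(1-r)u+r\varphi(o)-4\tau\ge u-7hz-4\tau .
\]
Finally, $\varphi'\ge\frac19$ on $[0,2]$ and $\alpha_{l-1}-\alpha_l=\frac1{4m}$ give $u-\varphi(\bar\theta_tw)\ge z/(36m)\ge7hz$. This proves \eqref{eq:inv}.

\emph{Proof of \eqref{eq:future}.} Suppose some state of a population has value at least $\varphi(\theta)$, with $\theta\in[1,1+3\beta]$. The initial moves have $r=2h$ and odds $1$. So every state of the next population has value at least
\[
\varphi(\theta)-2h\big(\varphi(\theta)-\tfrac12\big)\ge\varphi(\theta)-6h\beta\ge\varphi(\theta)-\frac\beta{9m}\ge\varphi(\theta-\beta/m).
\]
Start from a live state, whose value is at least $\varphi(\theta_t)$, and apply this $k'-k$ times.
\end{proof}

\begin{lemma}\label{lem:gap}
In the final instance, $V_r^{\pi_T}(s_\circ)\ge H/2+6\epsilon/5$ and $V^*(s_\circ)\le H/2$.
\end{lemma}

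\begin{proof}
By \eqref{eq:future}, $v_T(s_\circ)\ge\varphi(1+\beta)\ge\frac12+\frac\beta5$, which is the first claim.

For the second, let every state play its witness. Each of its directions then has inner product $\zeta=16\beta$ with its action distribution. The initial moves have odds $1$. The odds of descent loops and links, of guard loops, and of penalty loops are respectively at most
\[
\frac{1+3\beta}{1+8\beta},\qquad\frac{(1+3\beta)(1+16\beta)}2,\qquad\frac{(1+3\beta)(1+4\beta)}{1+8\beta}.
\]
All three are at most $1$, since $\beta\le1/25$. Let $U$ equal $H$ at $\top$, $0$ at $\bot$, and $H/2$ elsewhere. By \eqref{eq:move}, this policy $\pi$ satisfies $\cT^\pi U\le U$, and \eqref{eq:super} completes the proof.
\end{proof}

\subsection{Optimality of the Screened Method}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}, and let $T=\Theta(H^5\epsilon^{-2}\log|\cA|)$ be as above. There are a finite state space, a cost function and an initial state with the following property. For every randomized algorithm that makes fewer than $T$ calls, there are an $\mathbf s$-rectangular polyhedral ambiguity set and an oracle returning exact worst-case kernels for which, with probability at least $1/2$, the output is more than $\epsilon$ suboptimal at the initial state.
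\end{theorem}

\begin{proof}
We may assume that the algorithm makes exactly $T-1$ calls. Let $\cF$ be the set of final instances that the resisting oracle can produce. It is finite, because the lists have bounded length and the moves are rounded. Every member has $V^*(s_\circ)\le H/2$. Say that an output $\pi$ \emph{passes} on a member if $V_r^\pi(s_\circ)<H/2+6\epsilon/5$. By Lemmas~\ref{lem:inv} and~\ref{lem:gap}, every deterministic algorithm fails to pass on some member.

Draw $|\cF|$ members independently and uniformly, and take their disjoint union. Add an initial state of cost $0$, from which nature moves to the state $s_\circ$ of any component it chooses. The answer at this new state is determined by the answers in the components. If the output fails to pass in some component, its gap at the new state is at least $6\gamma\epsilon/5>\epsilon$.

Fix the algorithm's random seed. For a transcript of queries and answers in one component, consider an instance drawn uniformly from the members of $\cF$ consistent with it. Define the \emph{score} of the transcript as the largest probability of passing that a deterministic algorithm can achieve on this instance with the remaining calls. The empty transcript has score at most $1-1/|\cF|$.

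The tuples of instances consistent with a joint transcript form a product set. Given the joint transcript, the components are therefore independent and uniform on their consistent sets, and the next query is fixed. By definition, no query increases the expected score of a component. The product of the scores is thus a supermartingale. At the end, it bounds the conditional probability of passing in all components. That probability is therefore at most $(1-1/|\cF|)^{|\cF|}<\frac12$ on average. Averaging over the seed and then fixing the worst tuple proves the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the state-independent complexity up to the factor $\Lambda$. Together with Proposition~\ref{prop:value}, they show that a method restricted to evaluating stationary policies needs $\Omega(H)$ times as many calls as a value-based method.

\begin{remark}[Small state spaces]\label{rem:small}
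The populations above are exponentially large in $mN$, and the reduction for randomized algorithms enlarges the instance further. Only the last factor of $H$ needs large populations. Take populations of size one and blocks of one round, replace $T$ by $mN$, omit step 2, and make $g_s$ orthogonal to $\pi_t(s)$ as well. Then $z_t(s)=0$ in every round, and the same proof applies. Hence deterministic algorithms need $\Omega(H^4\epsilon^{-2}\log|\cA|)$ calls already with $m+3$ states. In particular, no deterministic bound can be polynomial in $|\cS|$, $H$, $\log|\cA|$ and $\log(1/\epsilon)$.
\end{remark}

\section{Oracle Complexity with Stochastic Evaluation}\label{sec:noise}

We now let $\cP$ be $(\mathbf s,\mathbf a)$-rectangular. Let $Q_r^\pi(s,a)=c(s,a)+\gamma\max_{P\in\cP_{s,a}}\ip P{V_r^\pi}$, so that $(\cT^{\pi'}V_r^\pi)(s)=\ip{Q_r^\pi(s,\cdot)}{\pi'(s)}$ for every $\pi'$. A \emph{$\sigma$-noisy oracle} returns $Q_r^\pi+\xi$, where, given the past, each entry of $\xi$ has mean zero and is $\sigma$-sub-Gaussian. The entries may be dependent.

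For standard MDPs, exponential weights has expected regret $\cO\big(\sqrt{t(\sigma^2+H^2)\log|\cA|}\big)$ at each state over $t$ calls, and the performance difference lemma multiplies this by $H$ \cite{evendar,lan}. So for $\sigma\ge H$, an expected gap of $\epsilon$ at a given initial state is reached with $\cO(\sigma^2H^2\epsilon^{-2}\log|\cA|)$ calls. In the robust case, the analysis of \cite{llz} with averaged calls gives $\widetilde\cO(M^3\sigma^2H^5\epsilon^{-2})$, where $M$ is a mismatch coefficient. We show that the correct exponent is $3$. The upper bound is a short application of the monotonicity technique of \cite{sidford}.

\begin{proposition}\label{prop:noise}
Let $0<\epsilon<H$ and $\nu\in(0,1)$. With probability at least $1-\nu$, an $\epsilon$-optimal policy can be found with
\[
\cO\big(K+\sigma^2H^3\epsilon^{-2}\log(|\cS||\cA|K/\nu)\big)
\]
calls, where $K=\cO(H\log(2H/\epsilon))$.
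\end{proposition}

\begin{proof}
Let $B_k=H(1-\frac1{2H})^k$ and $e_k=B_k/(8H)$, and let $K$ be the first index with $B_K\le\epsilon$. Start from any deterministic policy. At $\pi_k$, average $\lceil2\sigma^2e_k^{-2}\log(2|\cS||\cA|K/\nu)\rceil$ answers. With probability at least $1-\nu$, every such average is within $e_k$ of $Q_r^{\pi_k}$. Form $\pi_{k+1}$ by switching to the best estimated action wherever its estimated improvement is at least $2e_k$.

Write $V_k=V_r^{\pi_k}$. The switching rule gives
\[
\cT^{\pi_{k+1}}V_k\le V_k\qquad\text{and}\qquad\cT^{\pi_{k+1}}V_k\le\cT^{\pi^*}V_k+4e_k .
\]
The first inequality implies $V_{k+1}\le V_k$, and hence $V_{k+1}\le\cT^{\pi_{k+1}}V_k$. If $V_k\le V^*+B_k$, the second then yields $V_{k+1}\le V^*+\gamma B_k+4e_k=V^*+B_{k+1}$. The count follows from $\sum_{k<K}B_k^{-2}\le2H/\epsilon^2$.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $H\ge12$, $0<\epsilon\le H/6$, $\sigma\ge1$ and $|\cA|\ge(\sigma^2H^7/\epsilon^2)^4$. Suppose a randomized algorithm is $\epsilon$-optimal at a given initial state with probability at least $3/4$, for every $\sigma$-noisy oracle and every $(\mathbf s,\mathbf a)$-rectangular instance with at most $H$ states. Then it makes $\Omega(\sigma^2H^3\epsilon^{-2}\log|\cA|)$ calls in the worst case.
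\end{theorem}

\begin{proof}
Keep $h=1/H$ and $\beta=6\epsilon/H\le1$. In this proof, set
\[
\lambda=1-2h,\qquad m=\lfloor H/12\rfloor,\qquad n=\Big\lfloor\frac{\sigma^2\log|\cA|}{8\beta^2}\Big\rfloor\ge1,\qquad C_k=3\epsilon\lambda^{2k}.
\]

\emph{The instance.} The states are $\top$, $s_0=\bot$, and cost-free states $s_1,\ldots,s_m$. The initial state is $s_m$. Draw hidden actions $a_1,\ldots,a_m$ independently and uniformly, and let $b_k(a)=(1-\lambda)C_k\one\{a\ne a_k\}\le\beta$. The set $\cP_{s_k,a}$ is the convex hull of two distributions, each of which exits with probability $1/(H-1)$. The first otherwise stays at $s_k$; on exit it goes to $\top$ with probability $b_k(a)$, and else to $\bot$. The second otherwise goes to $s_{k-1}$; on exit it goes to $\bot$. Writing $V=V_r^\pi$, we get
\[
Q_r^\pi(s_k,a)=\max\{\lambda V(s_k)+b_k(a),\ \lambda V(s_{k-1})\}.
\]
Playing the hidden actions shows that $V^*(s_m)=0$.

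\emph{An unsolved state hides the later ones.} Suppose $\pi(a_k|s_k)\le h^2$. Then $V(s_k)\ge(1-h^2)C_k\ge\lambda C_k$. For $j>k$, the number $U_j=\lambda^{j-k}V(s_k)$ is at least $C_j$, so $\lambda U_j+b_j(a)\le U_j$. By induction on $j$ and uniqueness of the fixed point,
\begin{equation}\label{eq:mask}
Q_r^\pi(s_j,a)=\lambda^{j-k}V(s_k)\qquad\text{for all }j>k\text{ and all }a .
\end{equation}
In particular, $Q_r^\pi$ does not depend on $a_{k+1},\ldots,a_m$.

\emph{Change of measure.} Let the noise be $\xi(s,a)=\sigma(G_s+G_{s,a})/\sqrt2$, with fresh independent standard Gaussians at each call. Consider an algorithm with $mn-1$ calls, and treat its output as query $mn$. A \emph{$k$-hit} is a round $t\le kn$ with $\pi_t(a_k|s_k)>h^2$. Let $E_k$ be the event that a hit occurs and the earliest hit is a $k$-hit.

Fix $k$, and let $\mathbb P_0$ be the law of the experiment in which $b_j$ is replaced by the constant $(1-\lambda)C_j$ for all $j\ge k$. The argument for \eqref{eq:mask} applies to this instance too. Under $\mathbb P_0$ the queries are independent of $a_k$. Each query gives mass above $h^2$ to at most $H^2$ actions at $s_k$, so $\mathbb P_0(E_k)\le mnH^2/|\cA|$.

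Compare the mean answers of the two experiments in rounds before the earliest hit. For $t\le(k-1)n$ they coincide, by \eqref{eq:mask} applied at $s_{k-1}$. For $(k-1)n<t\le kn$, the fixed-point maps for $V(s_k)$ are $\lambda$-contractions that differ by at most $h^2(1-\lambda)C_k$. The two values of $V(s_k)$ therefore differ by at most $h^2C_k\le\beta h/2$. By \eqref{eq:mask}, the means differ in each of the rows $s_k,\ldots,s_m$ by a constant of size at most $\beta h/2$, plus a term of size at most $\beta(1+h)$ at the entry $(s_k,a_k)$. The other rows agree. The squared Mahalanobis distance between the means is thus at most
\[
\frac2{\sigma^2}\Big(\frac{m\beta^2h^2}4+\beta^2(1+h)^2\Big)\le\frac{4\beta^2}{\sigma^2}.
\]
Consider the likelihood ratio of the answers in rounds $t\le kn$ that precede the earliest hit. Its second moment under $\mathbb P_0$ is at most $\exp(4n\beta^2/\sigma^2)\le|\cA|^{1/2}$. These answers, the hidden actions and the seed determine $E_k$. By Cauchy--Schwarz,
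\[
\sum_{k=1}^m\mathbb P(E_k)\le m\Big(\frac{mnH^2}{|\cA|^{1/2}}\Big)^{1/2}\le\frac12,
\]
where the last step uses $\log|\cA|\le4|\cA|^{1/4}$ and the assumption on $|\cA|$.

With probability at least $\frac12$ there is no hit. The output then has $V(s_m)\ge3\epsilon\lambda^{2m+1}\ge3\epsilon/2$. So the algorithm fails with probability at least $\frac12$ for some fixed hidden actions. Finally, $mn=\Omega(\sigma^2H^3\epsilon^{-2}\log|\cA|)$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:noise}, the two bounds match up to constants when $H\le|\cS|\le|\cA|$. Li, Lan and Zhao \cite{llz} observed that the generalized monotonicity behind the standard analysis fails for robust MDPs. Theorem~\ref{thm:noise} shows that the standard rate fails too, for every algorithm, and that removing the bias from policy evaluation would not restore it. This is a statement about first-order oracles. It does not limit methods that use individual transitions from a nominal environment.

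\section{Concluding Remarks}\label{sec:end}

We have determined, up to one logarithm, the state-independent number of policy evaluations needed for $\mathbf s$-rectangular robust MDPs with many actions. We have also found the optimal dependence on the horizon for noisy evaluation in the $(\mathbf s,\mathbf a)$-rectangular case. Three questions remain open.

First, the instances of Theorem~\ref{thm:lower} have very many states. If polylogarithmic factors in $|\cS|$ are allowed, our results place the exponent of $H$ for deterministic algorithms between $4$ and $5$.

Second, we do not know whether the factor $|\cA|H^2$ in Theorem~\ref{thm:cut} is optimal for small action spaces.

Third, screening needs accurate values at every call. With noisy evaluation of an $\mathbf s$-rectangular model, averaging therefore gives a dependence of order $\epsilon^{-4}$ through Theorem~\ref{thm:upper}, or $|\cA|\epsilon^{-2}$ through Theorem~\ref{thm:cut}. It is open whether $\epsilon^{-2}$ is attainable with only polylogarithmic dependence on both $|\cS|$ and $|\cA|$.

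\end{document}
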